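# GLOBAL FAIRNESS FROM FINITE SAMPLES: THE EXACT MINIMAX ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The global fairness gap of a score function is its demographic parity disparity averaged over acceptance rates. An auditor must estimate it from data. The existing guarantee assumes bounded score densities and bounds the error by three sampling terms and a smoothing bias. We determine the exact asymptotic minimax error, with no assumption on the score distributions. If the smaller group contains $m$ individuals, the minimax mean squared error is $(1+o(1))V$ for an explicit $V$. This quantity equals $17/(96m)$ for equal groups and approaches $5(3-\sqrt5)/(24m)$ as the other group grows. The plug-in estimator misses this constant for equal groups, but a closed-form correction attains it at every ratio of group sizes. We also prove a finite-sample deviation bound with leading term $\sqrt{2V\log(2/\delta)}$, and show that no estimator has a smaller leading constant. The proofs rest on a sharp variance inequality for score distributions that may cross arbitrarily often.

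## 1 INTRODUCTION

A score is often built before anyone decides how many applicants it will accept. Anonymous (2027) therefore evaluates a score by its *global fairness gap*, the group disparity averaged over all acceptance rates. The main statistical result of that paper, its Theorem 4.1, shows that a smoothed estimator with bandwidth $h$ has error $O_p(n^{-1/2}+h)$ under bounded densities. The sample size of an audit depends on the constant in this rate, which raises the question of the best possible constant.

The gap has appeared under other names. Becker et al. (2024) introduced it as a standardized bias measure and related it to ROC curves. Its empirical version is the area statistic of Schmid & Trede (1995), used to test equality of two distributions. Beare & Clarke (2022) study a one-sided version whose limit depends on where the distribution functions touch. Beare & Kaji (2026) characterize $L^1$ convergence of the underlying P–P process for a fixed pair of distributions. Clémençon et al. (2021) prove concentration for linear rank statistics, a class that does not contain the area statistic. Closest to our variance bound is Birnbaum & Klose (1957), who bound the variance of the Mann–Whitney statistic, including under stochastic ordering. To our knowledge, the minimax constant for the gap has not been determined.

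Two difficulties arise. Where the distribution functions cross, the influence of an observation changes direction. Where they nearly touch, the gap is not differentiable, and the plug-in estimator has a bias as large as its standard deviation. We show that crossings never increase the worst-case variance. We then show that touching removes enough variance to pay for the bias, once a small explicit shift is applied.

This paper contributes three results.

- A sharp variance inequality for arbitrary crossing patterns (Theorem 3.2).
- A distribution-free, finite-sample deviation bound with the optimal leading constant (Theorem 4.1).
- The exact asymptotic minimax risk at every ratio of group sizes, with an estimator attaining it (Theorem 4.2). Both statistical guarantees carry over to the differentiable estimator of Anonymous (2027) at small bandwidths (Proposition 4.3).

## 2 GLOBAL FAIRNESS ESTIMATION

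Fix a score function $s$ and observe i.i.d. pairs $(s(X_i),Z_i)$, $i\le n$, with $Z_i\in\{-1,1\}$. Group $z$ has score CDF $F_z$ and sample size $n_z\ge1$. All probabilities are conditional on the group labels. We name the groups so that $n_1\le n_{-1}$ and put
$$m:=n_1,\qquad a:=1/n_1,\qquad b:=1/n_{-1}.$$
For continuous scores with population CDF $F$, the gap is $\Delta:=\int|F_1-F_{-1}|\,dF$.

**The Existing Guarantee.** Let $\Phi$ be the standard normal CDF. Anonymous (2027) uses
$$\widehat\Delta_h:=\frac1n\sum_{i}\big|\widehat F_1(s(X_i))-\widehat F_{-1}(s(X_i))\big|,\qquad \widehat F_z(t):=\frac1{n_z}\sum_{j:Z_j=z}\Phi\Big(\frac{t-s(X_j)}h\Big). \tag{1}$$
For densities bounded by $M$, that paper proves that with probability at least $1-\delta$,
$$|\widehat\Delta_h-\Delta|\le\sqrt{\tfrac12\log(6/\delta)}\,\big(\sqrt a+\sqrt b+n^{-1/2}\big)+2Mh\sqrt{2/\pi}. \tag{2}$$

**The Gap as an Area.** A *path* is a continuous curve $(x,y)$ from $(0,0)$ to $(1,1)$ with nondecreasing coordinates. Parametrizing by $w=(x+y)/2$ gives
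$$x=w-\varphi(w),\qquad y=w+\varphi(w),$$
where $\varphi$ is 1-Lipschitz and $\varphi(0)=\varphi(1)=0$. Since $\int|y-x|\,d(y-x)=0$, the area between the path and the diagonal is
$$2\int_0^1|\varphi|\,dw=\int|y-x|\,d\big(px+(1-p)y\big)\quad\text{for every }p\in[0,1]. \tag{3}$$

Let $H=(F_1+F_{-1})/2$. Transform each score $t$ into $H(t-)+\xi\,(H(t)-H(t-))$, using an independent uniform variable $\xi$. The transformed scores have group CDFs $x,y$ with $x+y=2w$, so they form a path. For continuous scores, its area is $\Delta$ by Eq. (3). In general we take this area as the definition of $\Delta$. It is the average disparity when ties at the threshold are resolved by lottery.

**The Rank Estimator.** Sort the pooled scores, breaking ties at random. Starting from $(0,0)$, move right by $a$ for each member of group $1$ and up by $b$ for each member of group $-1$. Let $\widehat\Delta$ be the area between this staircase and the diagonal. The transformation above preserves the order, so we may analyze $\widehat\Delta$ using the transformed scores. Write $\hat x,\hat y$ for their empirical CDFs.

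**Lemma 2.1.** *We have $|\widehat\Delta-\Delta|\le\|\hat x-x\|_\infty+\|\hat y-y\|_\infty$ almost surely, and*
$$0\le\mathbb E\widehat\Delta-\Delta\le\tfrac\pi8(\sqrt a+\sqrt b).$$
*Changing one score changes $\widehat\Delta$ by at most $a$ in group $1$ and at most $b$ in group $-1$.*

## 3 WORST-CASE VARIANCE UNDER ARBITRARY CROSSINGS

The following constant governs all our results:
$$V:=\max_{0\le c\le1}v(c),\qquad v(c):=(a+b)\Big(\frac1{12}+\frac{c^3}6-\frac{c^4}4\Big)+(a-b)\frac{c^2(1-c)}2. \tag{4}$$
The maximizer is the positive root of $2c^2+(3\kappa-1)c-2\kappa=0$, where $\kappa=(a-b)/(a+b)$. The coefficient of $b$ in $v(c)$ is $(1-c)^3(1+3c)/12\ge0$. Hence $V/a$ is nondecreasing in $b/a$, and evaluating at $b=0$ and $b=a$ gives
$$0.159\,a<\frac{5(3-\sqrt5)}{24}\,a\le V\le\frac{17}{96}\,a. \tag{5}$$

**An Extremal Example.** The hardest instances concentrate all disparity at one end of the ranking.

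**Example 3.1.** *Both groups place mass $1-c$ uniformly on $[0,1]$. The remaining mass is uniform on $[1,2]$ in group $-1$ and on $[2,3]$ in group $1$. Then $\varphi$ is the tent with base $[1-c,1]$ and height $c/2$, and $\Delta=c^2/2$.*

**The Variance Inequality.** Put $d=|\varphi|$. Call a 1-Lipschitz function $S$ on $[0,1]$ *admissible* if $S'=\operatorname{sign}\varphi$ almost everywhere on $\{\varphi\ne0\}$. The functions $d+S$ and $d-S$ act as influence functions for the two groups. The freedom in $S'$ on $\{\varphi=0\}$ reflects the nondifferentiability of the gap there. Below, $\operatorname{Var}_x$ and $\operatorname{Var}_y$ refer to the measures $dx$ and $dy$, and $\operatorname{Var}_w$ to Lebesgue measure.

**Theorem 3.2 (Sharp variance inequality).** *For every path with area $c^2/2$ and every admissible $S$,*
$$a\operatorname{Var}_x(d+S)+b\operatorname{Var}_y(d-S)\le v(c)-(a+b)\int_0^1\frac{w(1-w)}2\big(1-S'(w)^2\big)\,dw\le V.$$
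*The left side equals $v(c)$ in Example 3.1 with $S(w)=w$.*

When $\varphi\ge0$ and $S(w)=w$, the left side is the first-order variance of the Mann–Whitney statistic. That case belongs to Birnbaum & Klose (1957). Theorem 3.2 adds arbitrary crossings, together with an integral term that measures the variance saved where the distributions touch.

## 4 OPTIMAL ESTIMATION

We first bound the deviations of the rank estimator, and then correct its bias to reach the minimax risk.

**Finite-Sample Deviations.**

**Theorem 4.1 (Distribution-free deviation bound).** *Let $F_1,F_{-1}$ be arbitrary, let $\delta\in(0,1)$, and put $L=\log(2/\delta)$. With probability at least $1-\delta$,*
$$-\sqrt{2VL}-\frac{17L}m\;\le\;\widehat\Delta-\Delta\;\le\;\sqrt{2VL}+\frac{17L}m+\frac\pi8(\sqrt a+\sqrt b). \tag{6}$$
*Separately, with probability at least $1-\delta$,*
$$|\widehat\Delta-\Delta|\le\sqrt{\tfrac12\log(4/\delta)}\,(\sqrt a+\sqrt b). \tag{7}$$

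Eq. (7) is elementary, and its right side is smaller than that of Eq. (2) for all parameter values. Eq. (6) carries the sharp constant. Its left inequality, which is the one needed to certify a constraint $\Delta\le\varepsilon$, has no bias term.

**The Minimax Risk.** For $u\ge0$ and $c=\sqrt{2u}$, define
$$t(u):=\Big(\frac12-c\Big)_+\sqrt{q(c)},\qquad q(c):=\frac{c^2}4+\frac c{12}+\frac1{48}.$$
The corrected estimator is
$$\widetilde\Delta:=\Big(\widehat\Delta-\sqrt{a+b}\;t(\widehat\Delta)\Big)_+. \tag{8}$$

**Theorem 4.2 (Exact minimax risk).**

*(i) There is a universal constant $C$ such that, for all group sizes,*
$$\sup_{F_1,F_{-1}}\mathbb E(\widetilde\Delta-\Delta)^2\le(1+Cm^{-1/5})\,V.$$

*(ii) Let $m\to\infty$, with $n_{-1}\ge m$ arbitrary. Let $\mathcal P$ be the set of pairs of densities on $[0,1]$ bounded by $3$. Every sequence of estimators $\widehat\theta$ satisfies*
$$\liminf\;V^{-1}\sup_{\mathcal P}\mathbb E(\widehat\theta-\Delta)^2\ge1.$$
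*Moreover, if $\sup_{\mathcal P}\mathbb P(|\widehat\theta-\Delta|>r_m)\le\delta$ for a fixed $\delta\in(0,1)$, then $\liminf r_m/\sqrt V\ge\Phi^{-1}(1-\delta/2)$.*

The minimax risk is therefore $(1+o(1))V$, whether or not bounded densities are assumed. Since $\Phi^{-1}(1-\delta/2)\sim\sqrt{2\log(2/\delta)}$, the radius in Eq. (6) is optimal up to a factor that tends to $1$ as $m\to\infty$ and then $\delta\to0$.

The correction cannot be dropped. Suppose $F_1=F_{-1}$ and the groups have equal size. Lemma A.1 gives $m\,\mathbb E\widehat\Delta^2\to2\,\mathbb E(\int_0^1|B|)^2$ for a Brownian bridge $B$. The last expectation is $7/60$ (see Janson, 2007), so the limit is $7/30>17/96$.

**The Differentiable Estimator.**

**Proposition 4.3.** *If both score densities are bounded by $M$, then for every $u\ge0$,*
$$\mathbb P\Big(|\widehat\Delta_h-\widehat\Delta|>3Mh+\frac{1+u}{2m}\Big)\le e^{-u}.$$
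*If $Mh=o(m^{-1/2})$, replacing $\widehat\Delta$ by $\widehat\Delta_h$ in Eq. (8) therefore gives risk at most $(1+o(1))V$.*

## 5 COMPARISON OF GUARANTEES

Table 1 compares leading constants. It includes the bound obtained by applying the bounded differences inequality with Lemma 2.1. For equal groups, the leading term of Eq. (6) reaches a given accuracy with about one tenth of the sample required by Eq. (2).

Table 1: Coefficient of $\sqrt{\log(1/\delta)/m}$ in the error radius, as $m\to\infty$ and then $\delta\to0$.

| Guarantee | Assumption | $n_{-1}=m$ | $n_{-1}/m\to\infty$ |
|---|---|---|---|
| Eq. (2), ignoring smoothing bias | Bounded densities | 1.914 | 0.707 |
| Bounded differences | None | 1.000 | 0.707 |
| Theorem 4.1 | None | **0.595** | **0.564** |
| Lower bound for all estimators | Bounded densities | 0.595 | 0.564 |

## 6 CONCLUSION

The global fairness gap can be estimated with mean squared error $(1+o(1))V$ for all score distributions, and no estimator does better in the worst case. The same constant controls deviations at finite sample sizes. Like Eq. (2), our results concern demographic parity for a score that is fixed independently of the evaluation sample. We do not claim that the lower-order terms in Eq. (6) are optimal.

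## A PROOFS

Write $U_i\sim x$ and $T_j\sim y$ for the transformed scores in groups $1$ and $-1$. They are almost surely distinct. The letter $C$ denotes universal constants, and $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm.

### A.1 Proofs Related to Section 2

*Proof of Lemma 2.1.* Let $P,Q$ be CDFs with no common atom. Filling the jumps of $(P,Q)$ by segments gives a path. By Eq. (3) with $p=0$ and $p=1$, its area is
$$\mathcal A(P,Q)=\int_0^1|P(Q^{-1}(u))-u|\,du=\int_0^1|Q(P^{-1}(u))-u|\,du. \tag{9}$$
So $\mathcal A$ is 1-Lipschitz in each argument for the supremum norm. Since $\Delta=\mathcal A(x,y)$ and $\widehat\Delta=\mathcal A(\hat x,\hat y)$, this proves the first and last claims.

Let $\bar B_p$ be the mean of $m$ independent Bernoulli$(p)$ variables. Jensen's inequality and the monotone coupling of $\bar B_p$ with $\bar B_u$ give
$$|p-u|\le\mathbb E|\bar B_p-u|\le|p-u|+\sqrt{a\,u(1-u)}.$$
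Condition on $\hat y$, set $p=x(\hat y^{-1}(u))$, and integrate over $u$. This yields $0\le\mathbb E[\widehat\Delta\mid\hat y]-\mathcal A(x,\hat y)\le\frac\pi8\sqrt a$. The same argument with the second form of Eq. (9) gives $0\le\mathbb E\mathcal A(x,\hat y)-\Delta\le\frac\pi8\sqrt b$. □

### A.2 Proofs Related to Section 3

*Proof of Theorem 3.2.* Unmarked integrals and covariances are taken with respect to Lebesgue measure on $[0,1]$. Put $\bar d=\int d=c^2/4$, and normalize $\int S=0$.

**Step 1: an identity.** Almost everywhere we have $S'\varphi=d$, $dd'=\varphi\varphi'$ and $2d'\varphi=(d\varphi)'$, where $d\varphi$ here denotes the product of $d$ and $\varphi$. The measure $dx$ has density $1-\varphi'$, and $\varphi$ vanishes at both endpoints. Integration by parts gives $\int(d+S)(1-\varphi')=2\bar d$ and
$$\int(d+S)^2(1-\varphi')=\int(d+S)^2+2\int(d+S)d+2\int(d+S)d'\varphi.$$
The last term equals $-\int d^2$, because $\int dd'\varphi=\int\varphi^2\varphi'=0$ and $2\int Sd'\varphi=-\int d^2$. Thus
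$$\operatorname{Var}_x(d+S)=\operatorname{Var}_wS+2\int d^2-4\bar d^2+4\operatorname{Cov}(d,S).$$
Replacing $(\varphi,S)$ by $(-\varphi,-S)$ gives the formula for $y$. The left side of the theorem therefore equals
$$(a+b)\Big(\operatorname{Var}_wS+2\int d^2-4\bar d^2\Big)+4(a-b)\operatorname{Cov}(d,S). \tag{10}$$

**Step 2: the first bracket.** The kernel $k(w,w')=\min(w,w')-ww'$ is nonnegative and symmetric, and $\int k(w,w')\,dw'=w(1-w)/2$. Hence
$$\operatorname{Var}_wS=\iint k(w,w')S'(w)S'(w')\le\int\frac{w(1-w)}2S'^2=\frac1{12}-\int\frac{w(1-w)}2(1-S'^2).$$
On each component of $\{d>0\}$, the function $d$ lies below the tent on that component. Therefore
$$\int d\le\tfrac14|\{d>0\}|^2. \tag{11}$$
Apply this to $(d-u)_+$. The function $A(u)=\int(d-u)_+$ then satisfies $A\le(A')^2/4$ almost everywhere, so $\sqrt{A(u)}\le(c/2-u)_+$. It follows that
$$\int d^2=2\int_0^\infty A(u)\,du\le c^3/12.$$

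**Step 3: the covariance when $S(w)=w$.** Assume $c>0$, the other case being trivial. Put $N(r)=\int_{1-r}^1d$. The mass of $d$ on either side of a point $w$ is at least $d(w)^2/2$. Hence $N'\le\sqrt{2\min(N,\bar d-N)}$. Define
$$\rho(u)=\int_0^u\big(2\min(u',\bar d-u')\big)^{-1/2}du'.$$
Then $\rho(N(r))\le r$ and $\rho(u)+\rho(\bar d-u)=c$. Consequently
$$\int(1-w)\,d(w)\,dw=\int_0^1 rN'(r)\,dr\ge\int_0^{\bar d}\rho(u)\,du=\frac{\bar d\,c}2.$$
This proves
$$\operatorname{Cov}(d,w)\le c^2(1-c)/8 \tag{12}$$
for every nonnegative 1-Lipschitz function $d$ that vanishes at $0$ and $1$ and has integral $c^2/4$.

**Step 4: removing crossings.** We show that $\operatorname{Cov}(d,S)$ obeys the same bound. Keeping finitely many components of $\{d>0\}$ and passing to the limit, we may assume that the components are $I_1,\dots,I_\ell$. Let $\tilde d$ equal the average of $d$ on each $I_j$, and zero elsewhere.

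A star denotes nondecreasing rearrangement. The function $S^*$ is 1-Lipschitz, since $|\{u<S<u'\}|\ge u'-u$ whenever $u<u'$ lie in the range of $S$. So $w-S^*$ is nondecreasing. The Hardy–Littlewood and Chebyshev inequalities give
$$\operatorname{Cov}(\tilde d,S)\le\operatorname{Cov}(\tilde d^*,S^*)\le\operatorname{Cov}(\tilde d^*,w).$$
On each $I_j$, the function $S$ is affine with slope $\pm1$. Therefore
$$\operatorname{Cov}(d-\tilde d,S)\le\sum_j\Big|\int_{I_j}(d-\tilde d)\,w\Big|.$$

Now place the pieces $d|_{I_j}$ side by side at the right end of $[0,1]$, in increasing order of their averages. Reflect a piece whenever $\int_{I_j}(d-\tilde d)w<0$. The resulting function $d^\#$ satisfies the hypotheses of Eq. (12), and
$$\operatorname{Cov}(d^\#,w)=\operatorname{Cov}(\tilde d^*,w)+\sum_j\Big|\int_{I_j}(d-\tilde d)\,w\Big|\ge\operatorname{Cov}(d,S).$$
Thus $\operatorname{Cov}(d,S)\le c^2(1-c)/8$.

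Substituting Steps 2 and 4 into Eq. (10), and using $a\ge b$, proves the inequality. In Example 3.1 with $S(w)=w$, we have $\operatorname{Var}_wS=1/12$, $\int d^2=c^3/12$ and $\operatorname{Cov}(d,S)=c^2(1-c)/8$, which gives equality. □

### A.3 Proofs Related to Section 4

*Proof of Theorem 4.1.* Massart's (1990) inequality states that $\mathbb P(\|\hat x-x\|_\infty>u)\le2e^{-2u^2/a}$, and likewise for $\hat y$ with $b$. Together with Lemma 2.1, it gives Eq. (7). It also gives $\mathbb E\|\hat x-x\|_\infty^2\le a$ and $\mathbb E\|\hat y-y\|_\infty^2\le b$. We prove Eq. (6) by the entropy method (Boucheron et al., 2013, Chapters 4 and 6).

**Step 1: the variance proxy.** Let $\widehat\Delta^{(i)}$ be the statistic after observation $i$ is replaced by an independent copy. Let $\mathbb E'$ integrate over that copy, and put
$$\Sigma=\sum_{i=1}^n\mathbb E'(\widehat\Delta-\widehat\Delta^{(i)})_+^2.$$
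Let $\sigma=\operatorname{sign}(y-x)$ along the staircase. Define $\psi(u)$ as the integral of $\sigma\,dy$ over the vertical steps belonging to scores $T_j<u$. The function $\psi$ has total variation at most $1$. Apply $|p|-|p'|\le\operatorname{sign}(p)(p-p')$ inside the first form of Eq. (9). When $U_i$ is replaced by $u$, this gives
$$\widehat\Delta-\widehat\Delta^{(i)}\le a\big(\psi(U_i)-\psi(u)\big).$$
So group $1$ contributes to $\Sigma$ at most
$$a\iint\big(\psi(u')-\psi(u)\big)_+^2\,d\hat x(u')\,dx(u)\le a\operatorname{Var}_{\hat x}\psi+2a\|\hat x-x\|_\infty.$$
Here we replaced $dx$ by $d\hat x$ through integration by parts. The inner integral has total variation at most $2$ as a function of $u$.

Consider the staircase as a path, with its own $d$ and with $S=\int_0^w\sigma$. Then $\int_0^w\sigma\,dy=d+S$, and this function equals $\psi(U_i)$ on the horizontal step of $U_i$. The symmetric argument for group $-1$ involves $-\int_0^w\sigma\,dx=d-S$. Theorem 3.2, applied to the staircase, now yields
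$$\Sigma\le V+2a\|\hat x-x\|_\infty+2b\|\hat y-y\|_\infty. \tag{13}$$

**Step 2: the entropy.** Let $\mathbb P_\lambda$ have density proportional to $e^{\lambda\widehat\Delta}$, and put $I(\lambda)=\mathrm{KL}(\mathbb P_\lambda\|\mathbb P)$. We use subadditivity of entropy in the form given by Maurer (2012):
$$I(\lambda)\le\mathbb E_\lambda\sum_i\int_0^\lambda u\operatorname{Var}_{i,u}(\widehat\Delta)\,du.$$
Here $\operatorname{Var}_{i,u}$ is the variance in coordinate $i$, with the other coordinates fixed, under the tilt $e^{u\widehat\Delta}$.

In each coordinate, $\widehat\Delta$ has range at most $a$ or $b$. This first gives $I(\lambda)\le\lambda^2(a+b)/8\le\lambda^2a/4$. It also shows that, for $|u|\le|\lambda|$, each one-coordinate tilted density lies between $e^{-|\lambda|a}$ and $e^{|\lambda|a}$. Writing $\mathbb E_{i,u}$ for the corresponding expectation, we get
$$\operatorname{Var}_{i,u}(\widehat\Delta)\le e^{|\lambda|a}\,\mathbb E_{i,0}\mathbb E'(\widehat\Delta-\widehat\Delta^{(i)})_+^2\le e^{2|\lambda|a}\,\mathbb E_{i,\lambda}\mathbb E'(\widehat\Delta-\widehat\Delta^{(i)})_+^2.$$
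Hence $I(\lambda)\le\frac12\lambda^2e^{2|\lambda|a}\,\mathbb E_\lambda\Sigma$.

By bounded differences, $f=\|\hat x-x\|_\infty$ satisfies $\log\mathbb Ee^{\theta(f-\mathbb Ef)}\le\theta^2a/8$. The variational formula for relative entropy then gives
$$\mathbb E_\lambda f\le\sqrt a+\sqrt{aI(\lambda)/2}\le\sqrt a+|\lambda|a/\sqrt8.$$
The same bound holds for $\|\hat y-y\|_\infty$. Put $V'=V+4a^{3/2}$ and $k=2I(\lambda)/\lambda^2$. By Eq. (13), $ke^{-2|\lambda|a}\le V'+\sqrt2|\lambda|a^2$. Since $k\le a/2$, we also have $k(1-e^{-2|\lambda|a})\le|\lambda|a^2$. Adding these gives $k\le V'+\frac52|\lambda|a^2$.

**Step 3: the tails.** Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda(\widehat\Delta-\mathbb E\widehat\Delta)}$. Integrating $(\Lambda/\lambda)'=I/\lambda^2$ gives
$$\Lambda(\lambda)\le\tfrac12V'\lambda^2+\tfrac58a^2|\lambda|^3\qquad(\lambda\in\mathbb R).$$
Apply Markov's inequality with $\lambda=\pm\sqrt{2L/V'}$. With probability at least $1-2e^{-L}=1-\delta$,
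$$|\widehat\Delta-\mathbb E\widehat\Delta|\le\sqrt{2V'L}+\frac{5a^2L}{4V'}\le\sqrt{2VL}+7.1\,a\sqrt L+7.9\,aL\le\sqrt{2VL}+17aL.$$
We used $V\ge0.159a$ and $L\ge\log2$. The bias bound in Lemma 2.1 completes the proof. □

The proof of Theorem 4.2 needs a Gaussian approximation that is uniform over all paths. Define
$$\eta=m^{-2/5},\qquad J=\{w:d(w)\le\eta\},\qquad\varphi_0=\operatorname{sign}(\varphi)(d-\eta)_+.$$
Let $x_0=w-\varphi_0$, $y_0=w+\varphi_0$ and $d_0=|\varphi_0|$. For independent Brownian bridges $B_1,B_2$, put
$$R_0(w)=\sqrt b\,B_2(y_0(w))-\sqrt a\,B_1(x_0(w)),$$
$$\Xi(w)=\sqrt b\,B_2(y_0(w))\,x_0'(w)-\sqrt a\,B_1(x_0(w))\,y_0'(w),$$
$$W=\int_J\big(|2\varphi+R_0|-|2\varphi|\big)\,dw+\int_{J^c}\operatorname{sign}(\varphi)\,\Xi\,dw.$$

**Lemma A.1 (Uniform Gaussian approximation).** *On a suitable probability space, $\|\widehat\Delta-\Delta-W\|_2\le C\sqrt a\,m^{-1/5}$.*

*Proof.* Define
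$$R=(\hat y-y)-(\hat x-x),\qquad K=\tfrac12\big((\hat x-x)+(\hat y-y)\big),\qquad G=|2\varphi+R|-|2\varphi|.$$
The quantity $|y-x|$ varies by at most $a$ along each step of the staircase. Hence $\widehat\Delta$ is within $a$ of $\int|2\varphi+R|\,(dw+dK)$, and
$$\widehat\Delta-\Delta=\int G\,dw+2\int d(w)\,dK+\int G\,dK+O(a).$$

**Step 1: the third integral.** We use a leave-two-out argument of the kind used for stable algorithms (Feldman & Vondrák, 2018). Let $G^i$ be $G$ with the centered summand of $U_i$ deleted from $R$, so that $\|G-G^i\|_\infty\le a$. Put $\zeta_i=G^i(U_i)-\int G^i\,dx$. Then
$$\Big|\int G\,d(\hat x-x)-a\sum_i\zeta_i\Big|\le2a,\qquad\mathbb E\zeta_i^2\le\frac{a+b}4.$$
For $j\ne i$, define $\zeta_i^j$ by also deleting the summand of $U_j$. Then $|\zeta_i-\zeta_i^j|\le2a$. Both $\zeta_i$ and $\zeta_i^j$ have mean zero given all observations other than $U_i$, and $\zeta_j^i$ does not depend on $U_i$. By this and the symmetric statement,
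$$\mathbb E\zeta_i\zeta_j=\mathbb E(\zeta_i-\zeta_i^j)(\zeta_j-\zeta_j^i)\le4a^2.$$
Thus $\mathbb E(a\sum_i\zeta_i)^2\le5a^2$. For group $-1$, the corresponding bound is $b(a+b)/4+4b^2\le5a^2$. Therefore $\|\int G\,dK\|_2\le Ca$.

**Step 2: truncation.** Since $0\le d-d_0\le\eta$, we have $\|\int(d-d_0)\,dK\|_2\le\eta\sqrt a$. Integration by parts gives $\int d_0\,dK=-\int Kd_0'\,dw$. It remains to approximate $\int(G-2Kd_0')\,dw$. This integrand is Lipschitz in $(\hat x-x,\hat y-y)$ at each $w$, with a universal constant.

**Step 3: coupling.** By Komlós et al. (1975), the empirical CDF $E_k$ of $k$ uniform variables can be coupled with a Brownian bridge $B$ so that, for all $r>0$,
$$\mathbb P\Big(\sup_u\big|k(E_k(u)-u)-\sqrt k\,B(u)\big|>C\log k+r\Big)\le Ce^{-r/C}.$$
Apply this independently in the two groups. We also have $|x-x_0|\le\eta$, $|y-y_0|\le\eta$ and $\mathbb E(B(u)-B(u'))^2\le|u-u'|$. We may therefore replace $\hat x-x$ by $\sqrt aB_1(x_0)$ and $\hat y-y$ by $\sqrt bB_2(y_0)$. The $L^2$ cost is at most $C(a\log(m+1)+\sqrt{a\eta})$.

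On $J$ we have $d_0'=0$ almost everywhere, so the integrand is now that of $W$. On $J^c$, replace $|2\varphi+R_0|-|2\varphi|$ by $\operatorname{sign}(\varphi)R_0$. The error is at most $2(|R_0|-2\eta)_+\le|R_0|^3/\eta^2$, whose $L^2$ norm is at most $Ca^{3/2}/\eta^2$. Since $d_0'=\operatorname{sign}(\varphi)\varphi_0'$, the integrand on $J^c$ becomes $\operatorname{sign}(\varphi)\Xi$. Every error above is at most $C\sqrt a\,m^{-1/5}$. □

*Proof of Theorem 4.2(i).* Let $\Delta_0=2\int d_0=c^2/2$. Then $|\Delta-\Delta_0|\le2\eta$, and Eq. (11) gives $0<|J|\le1-c$. We first prove
$$\mathbb E\big(W-\sqrt{a+b}\;t(\Delta_0)\big)^2\le V. \tag{14}$$

**Step 1: a scalar decomposition.** For a standard normal $N$ and $z\in\mathbb R$, write
$$|z+N|-|z|=\mu(z)+\nu(z)N+\chi_z(N),$$
where $\chi_z$ contains the Hermite terms of degree at least two. Put $r(z)^2=\mathbb E\chi_z(N)^2$. Direct calculation gives
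$$0\le\mu(z)=2\Phi'(z)-2|z|\Phi(-|z|)\le2\Phi'(z)\le\sqrt{2/\pi}.$$
Gaussian integration by parts gives $\mathbb E[|z+N|(N^2-1)]=2\Phi'(z)$, so $r^2\ge2\Phi'(z)^2$. Also $\big||z+N|-|z|\big|\le|N|$. Therefore
$$r^2\ge\mu^2/2,\qquad\mu^2+\nu^2+r^2\le1. \tag{15}$$

On $J$ we have $x_0=y_0=w$. Hence $R_0=\sqrt{a+b}\,B(w)$ there, for a Brownian bridge $B$, and $R_0=\Xi$ almost everywhere on $J$. Put
$$\tau(w)=\sqrt{w(1-w)},\qquad N_w=\frac{B(w)}{\tau(w)},\qquad z(w)=\frac{2\varphi(w)}{\sqrt{a+b}\,\tau(w)}.$$
Below, $\mu,\nu,r$ are evaluated at $z(w)$. Define $S$ by $S'=\nu$ on $J$ and $S'=\operatorname{sign}\varphi$ on $J^c$. It is admissible for $\varphi_0$. We obtain the orthogonal decomposition
$$W=\sqrt{a+b}\,\beta+\int_0^1S'\,\Xi\,dw+\sqrt{a+b}\int_J\tau\,\chi_{z(w)}(N_w)\,dw,\qquad\beta:=\int_J\tau\mu\,dw.$$

**Step 2: bias implies a loss of variance.** For a Lipschitz function $\psi$, the covariance kernel of the bridge gives $\operatorname{Var}\int B_1(x_0)\psi'\,dw=\operatorname{Var}_{x_0}\psi$. Almost everywhere, $S'y_0'=(d_0+S)'$ and $S'x_0'=-(d_0-S)'$. By Theorem 3.2, the linear term of $W$ has variance
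$$a\operatorname{Var}_{x_0}(d_0+S)+b\operatorname{Var}_{y_0}(d_0-S)\le v(c)-(a+b)\int_J\frac{\tau^2}2(1-\nu^2)\,dw.$$

Let $\varrho(w,w')$ be the correlation of $N_w$ and $N_{w'}$. For $w<w'$ we have $\varrho^2=w(1-w')/(w'(1-w))$. Therefore
$$\int_0^1\varrho(w,w')^2\,dw'=-\frac{w\log w}{1-w}-\frac{(1-w)\log(1-w)}w-1\le2\log2-1.$$
The inequality holds because the expression is symmetric about $1/2$ and concave. Concavity follows from
$$-\frac{w\log w}{1-w}=\int_0^1\frac{w}{u+(1-u)w}\,du.$$
Normalized Hermite polynomials of degree $k$ in $N_w$ and $N_{w'}$ have covariance $\varrho^k$, and different degrees are uncorrelated. So the two $\chi$ terms at $w$ and $w'$ have covariance at most $\varrho^2r(z(w))r(z(w'))$. Using $2pp'\le p^2+p'^2$, we get
$$\operatorname{Var}\int_J\tau\,\chi_{z(w)}(N_w)\,dw\le(2\log2-1)\int_J\tau^2r^2\,dw.$$

By Eq. (15),
$$\frac{1-\nu^2}2-(2\log2-1)r^2\ge\frac{\mu^2}2+\Big(\frac32-2\log2\Big)r^2\ge\Big(\frac54-\log2\Big)\mu^2\ge0.55\,\mu^2.$$
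Cauchy–Schwarz gives $\int_J\tau^2\mu^2\ge\beta^2/(1-c)$. Hence
$$\operatorname{Var}W\le v(c)-(a+b)\frac{0.55\,\beta^2}{1-c}.$$

**Step 3: the shift pays for the remaining bias.** Write $t=t(\Delta_0)$. The previous bound gives
$$\mathbb E(W-\sqrt{a+b}\,t)^2\le v(c)+(a+b)t^2+(a+b)\,\beta\Big[\beta\Big(1-\frac{0.55}{1-c}\Big)-2t\Big]. \tag{16}$$
For $c\le1/2$, expanding the definition gives
$$t^2=\frac1{192}-\frac{c^3}6+\frac{c^4}4.$$
In this range $t$ is decreasing in $c$ and $c^2(1-c)$ is increasing, so $v(c)+(a+b)t^2\le v(1/2)\le V$. For $c>1/2$ we have $t=0$, and $v(c)\le V$.

It remains to show that the square bracket in Eq. (16) is nonpositive. Since $\tau\le1/2$ and $\int_0^1\tau=\pi/8$,
$$0\le\beta\le\sqrt{2/\pi}\int_J\tau\le\min\{0.4(1-c),\,0.314\}.$$
Note that $\sqrt{q(c)}\ge0.177$ for $c\ge0.1$. There are three cases.

- If $c\ge0.45$, the first term in the bracket is nonpositive.
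- If $0.1\le c\le0.45$, it is at most $0.4(0.45-c)\le0.177(1-2c)\le2t$.
- If $c\le0.1$, it is at most $0.314\cdot0.45=0.1413$. By monotonicity of $t$, we have $2t\ge0.8\cdot0.177=0.1416$.

This proves Eq. (14).

**Step 4: returning to the sample.** For $0<u<1/8$ and $c=\sqrt{2u}$, we have $|t'(u)|=c/(2\sqrt{q(c)})\le1$. So $t$ is 1-Lipschitz on $[0,\infty)$. Lemma 2.1 and Massart's inequality give
$$\|t(\widehat\Delta)-t(\Delta_0)\|_2\le2\sqrt a+2\eta.$$
Taking the positive part in Eq. (8) cannot increase the error. Lemma A.1 and Eq. (14) now yield $\|\widetilde\Delta-\Delta\|_2\le\sqrt V+C\sqrt a\,m^{-1/5}$. Squaring and using Eq. (5) finishes the proof. □

*Proof of Theorem 4.2(ii).* We use the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that under $\mathbb P_0$, for each $\theta\in\mathbb R$,
$$\log\frac{d\mathbb P_\theta}{d\mathbb P_0}=\theta\zeta_m-\frac{\theta^2}2+o_p(1),\qquad\zeta_m\Rightarrow N(0,1),$$
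and that the parameters satisfy $(\Delta(\theta)-\Delta(0))/\omega_m\to\theta$. Let $\ell$ be nonnegative, even, lower semicontinuous and nondecreasing on $[0,\infty)$. Then every estimator sequence satisfies
$$\sup_{\Theta\text{ finite}}\;\liminf_m\;\max_{\theta\in\Theta}\;\mathbb E_\theta\,\ell\Big(\frac{\widehat\theta-\Delta(\theta)}{\omega_m}\Big)\ge\mathbb E\,\ell(N).$$

Let $\varphi_*$ be the tent of Example 3.1 for a maximizer of $v$. Put $\epsilon=m^{-1/4}$ and
$$\varphi=(1-\epsilon)\varphi_*+\epsilon\min(w,1-w).$$
Take $x=w-\varphi$ and $y=w+\varphi$ as the score CDFs. With $S(w)=w$, we have $d+S=y$ and $d-S=-x$. Eq. (10) therefore gives
$$\omega^2:=a\operatorname{Var}_xy+b\operatorname{Var}_yx=V(1+O(\epsilon)).$$
Let $f_1=y-\int y\,dx$ and $f_2=\int x\,dy-x$. Both are bounded by $1$ in absolute value. Define
$$dx_\theta=(1+\theta af_1/\omega)\,dx,\qquad dy_\theta=(1+\theta bf_2/\omega)\,dy.$$
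Since $a/\omega=O(m^{-1/2})$, these pairs belong to $\mathcal P$ for fixed $\theta$ and large $m$. A Taylor expansion and Lindeberg's theorem give the required likelihood expansion, with
$$\zeta_m=\omega^{-1}\Big(a\sum_if_1(U_i)+b\sum_jf_2(T_j)\Big).$$

The functions $f_1,f_2$ are centered, and the densities of $x,y$ are at most $2$. So each CDF moves by at most $2|\theta|(a/\omega)\min(w,1-w)$. Meanwhile $y-x\ge2\epsilon\min(w,1-w)$, and $a/\omega=o(\epsilon)$. Thus $y_\theta\ge x_\theta$ for large $m$. By Eq. (3),
$$\Delta(\theta)=\int y_\theta\,dx_\theta-\frac12=\Delta(0)+\theta\omega+O\Big(\frac{\theta^2ab}{\omega^2}\Big)=\Delta(0)+\theta\omega+o(\omega).$$

Taking $\ell(u)=u^2$ proves the risk bound. For the second claim, suppose that $r_m/\omega\le\rho<\Phi^{-1}(1-\delta/2)$ along a subsequence, with $\rho>0$. Taking $\ell(u)=\mathbf 1\{|u|>\rho\}$ along that subsequence gives $\delta\ge2\Phi(-\rho)>\delta$, a contradiction. □

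*Proof of Proposition 4.3.* Write $s_i=s(X_i)$. In Eq. (1), replace $\Phi((s_i-s_j)/h)$ by $\mathbf 1\{s_j<s_i\}$ for all $j\ne i$. The result is the average of $|y-x|$ over the midpoints of the $n$ steps of the staircase. By Eq. (3) with $p=n_1/n$, this average is within $a/4$ of $\widehat\Delta$. Therefore
$$|\widehat\Delta_h-\widehat\Delta|\le\frac a4+\frac1n\sum_i\Gamma_i,\qquad\Gamma_i:=\sum_{j\ne i}\frac{\Phi(-|s_i-s_j|/h)}{n_{Z_j}}.$$
Given $s_i$, the summands of $\Gamma_i$ are independent and lie in $[0,a/2]$. Their means sum to at most $2Mh\sqrt{2/\pi}$. The inequality $e^p\le1+(e-1)p$ on $[0,1]$ then gives $\mathbb Ee^{2\Gamma_i/a}\le e^{6Mh/a}$. By Jensen's inequality, the same bound holds for the average of the $\Gamma_i$. Markov's inequality proves the tail bound.

Integrating the tail gives $\|\widehat\Delta_h-\widehat\Delta\|_2\le3Mh+Ca$, which is $o(\sqrt V)$ when $Mh=o(m^{-1/2})$. The correction in Eq. (8) is a $(1+\sqrt2)$-Lipschitz function of its argument, so the final claim follows from Theorem 4.2(i). □
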